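# The Computational Threshold of Dynamic Regret with Switching Lags

Claude

*Autonomous unpublished manuscript*

## Abstract

Path length bounds on dynamic regret are vacuous for seasonal comparators, and sparse coding [ZCP23] repairs this only when a suitable dictionary is supplied. We ask what an efficient learner can do without one. We measure the path length $P$ between $u_t$ and $u_{t-h_t}$, where the unknown lag $h_t$ is constant on $S$ intervals. With unlimited computation, the scalar minimax regret is $\tilde\Theta(\sqrt{(S+P)T})$. We give a deterministic polynomial-time algorithm with regret $\tilde O(\sqrt{PT}+S^{1/6}T^{5/6})$, valid on unbounded domains of any dimension.

We then show that the second term is a computational barrier, by reduction from two Gaussian testing problems that we prove hard for low-degree polynomials. If these problems are hard in polynomial time, the exponent $1/6$ is optimal. Moreover, for every polynomial growth rate of $S$, the minimax rate is efficiently achievable exactly when $P\gtrsim S^{1/3}T^{2/3}$, up to subpolynomial factors. The same algorithm competes with an unknown convolutional dictionary, at a price that is optimal under the hypergraphic planted clique conjecture.

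## 1 Introduction

Time series often repeat their own past. Demand resembles that of the previous week, then that of last year's holiday, and then follows a cycle of a different length. A forecaster should benefit from this without being told the patterns or when they return.

Concretely, consider unconstrained *Online Linear Optimization* (OLO). In round $t$ we predict $x_t\in\mathbb R^d$, and then observe an arbitrary gradient $g_t$ with $\|g_t\|\le G$. The dynamic regret against a comparator sequence is

$$\mathrm{Regret}_T(u_{1:T})=\sum_{t=1}^T\langle g_t,x_t-u_t\rangle .$$

The usual complexity measure is the path length $\sum_t\|u_t-u_{t-1}\|$, which is linear in $T$ even for a fixed oscillation. Zhang, Cutkosky and Paschalidis [ZCP23] replaced it by sparsity on a dictionary, and suggested representation learning as a next step. Their bound is useful when the dictionary fits the comparator. Finding such a dictionary is left to the user.

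We let the comparator's own past play this role. A *lag sequence* is any $h_{1:T}$ with $h_t\in[1:t]$. With $u_0=0$, define

$$S(h)=\text{number of maximal intervals on which $h$ is constant},\qquad P(u,h)=\sum_{t=1}^T\|u_t-u_{t-h_t}\|.$$

This covers several kinds of structure.

- With $h_t=1$, it is the ordinary path length.
- For a seasonal sequence, $S$ counts changes of period, while $P$ measures the initial cycle and the drift between cycles.
- If arbitrary motifs recur in arbitrary order, each recurrence adds at most one to $S$ and nothing to $P$.

There are $T^{O(S)}$ lag sequences, so not knowing $h$ is statistically cheap. We study its computational price.

### 1.1 Contribution

Our results come in two parts. Here we suppress $G$ and the scale of the comparator.

- **An algorithm (Section 2).** Sparse coding on a dictionary of lagged gradients guarantees
$$\mathrm{Regret}_T(u_{1:T})=\tilde O\big(\sqrt{PT}+S^{1/6}T^{5/6}\big)\tag{1}$$
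simultaneously for all $T$, $u$ and $h$, with no dependence on $d$. The path length enters at its optimal rate, although it is measured along lags that the learner never sees. The algorithm also competes with unknown atoms of length $\ell$. Besides a cost for learning the atoms, it loses a factor $\ell^{1/4}$ relative to knowing them.

- **Lower bounds (Section 3).** Under a hardness hypothesis that we verify for low-degree polynomials, Eq.(1) has the optimal exponent for every $P\ge2$ when $S=T^\zeta$ and $\zeta>10/13$. For every $\zeta\in(0,1)$, the crossing point of its two terms is the exact boundary of a statistical-computational gap. Under the hypergraphic planted clique conjecture, the factor $\ell^{1/4}$ is optimal, and regret $S^{1/4}T^{3/4-o(1)}$ is unavoidable. All lower bounds hold with $d=1$ and linear losses.

The upper bounds, reductions and low-degree bounds are unconditional. The conclusions about all polynomial-time learners depend on the stated hypotheses.

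### 1.2 Related work

**Dynamic regret.** Path length bounds go back to [Zin03]. The optimal rate is due to [ZLZ18], and its unconstrained version to [JC22]. Hall and Willett [HW15] measure deviation from supplied dynamical models. Dictionaries [ZCP23], norms [JO24] and kernels [JROC25] give other ways to supply structure in advance. We have to compete with exponentially many structures at once.

**Recurrence.** Bousquet and Warmuth [BW02] efficiently track a small pool of experts. Assos, Brahmbhatt and Hazan [ABH26] show that the high-dimensional exp-concave analogue has a computational gap under hypergraphic planted clique. This is the closest earlier lower bound, and we also use the learner's gain as a test statistic. Their comparators revisit points rather than trajectories. That model has no gap for linear losses, and their exp-concave bounds do not match.

**Prediction and compression.** Lempel–Ziv parsing [ZL77] has a long connection to prediction [FMG92]. Kosoy [Kos26] gives efficient mistake bounds when the observed sequence is itself repetitive. In our setting only the comparator has structure, and the observations are adversarial.

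**Techniques.** The algorithm combines coin betting [OP16], geometric covering intervals [DGS15] and aggregation by summation [Cut19, ZCP23]. Its analysis uses van der Corput's differencing idea and the depth-first linearization of a tree, familiar from prediction on known graphs [HLP08].

For lower bounds we use the low-degree method [Hop18, KWB22] and *quiet planting*, in which the noise is altered to conceal the signal [BKW20, BBK+21]. The determinant identity in Appendix B.3 is standard in that literature. Appendix B.6 adapts known reductions to sparse PCA and tensor PCA [BBH18, BB20].

### 1.3 Notation

We write $[a:b]$ for an integer interval and $\log_+=0\vee\log$. Unmarked norms are Euclidean, including on sequence spaces. For a random variable, $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. The all-one vector is $\mathbf 1$. A sequence is *ternary* if its entries lie in $\{0,\pm1\}$. Computation uses real arithmetic and Gaussian samples.

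## 2 Dynamic regret without a given dictionary

### 2.1 Setting

The dyadic intervals are $[i2^j:(i+1)2^j-1]$, for $i\ge1$ and $j\ge0$. Our dictionary has one feature for each triple $n=(I,h,\sigma)$. Here $I$ is a dyadic interval with left endpoint $s$, the lag $h$ lies in $[1:s-1]$, and $\sigma=\pm1$. The feature is

$$\phi_{t,n}=\frac{\sigma g_{t-h}}{2G\sqrt{|I|}}\quad\text{for }t\in I,\qquad \phi_{t,n}=0\quad\text{otherwise}.$$

**Algorithm 1** Sparse coding with lagged gradients.

> **Require:** $G$ and a hyperparameter $\varepsilon>0$.
>
> Give each feature the initial weight $w_n=\varepsilon/(4s^4)$.
>
> **For** $t=1,2,\ldots$
> 1. Predict $x_t=\sum_n w_n\phi_{t,n}$, and receive $g_t$.
> 2. Update $w_n\leftarrow w_n(1-\langle g_t,\phi_{t,n}\rangle/G)$ for each feature with $t\in I$.

After grouping features by lag, round $t$ takes $O(t(d+\log t))$ operations. For a comparator, let

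$$M=\max_t\|u_t\|,\qquad \Lambda=1+\log_+(4MT^5/\varepsilon).$$

For an interval $J\subseteq[h+1:T]$, define the local autocorrelation $C(J,h)=\sum_{t\in J}\langle g_t,g_{t-h}\rangle$. The analysis uses only the following property of the algorithm.

**Lemma 2.1.** *Algorithm 1 guarantees $\sum_t\langle g_t,x_t\rangle\le\varepsilon G$. Moreover, either $\mathrm{Regret}_T(u_{1:T})\le\varepsilon G$, or*

$$|C(J,h)|\le14\Lambda G^2\sqrt{|J|}\quad\text{for all }h\ge1\text{ and all intervals }J\subseteq[h+1:T].\tag{2}$$

### 2.2 Main result

**Theorem 1.** *For every $T$, every $u_{1:T}\in\mathbb R^{dT}$ and every lag sequence $h$, with $S=S(h)$ and $P=P(u,h)$, Algorithm 1 guarantees*

$$\mathrm{Regret}_T(u_{1:T})\le\varepsilon G+G\sqrt\Lambda\left(3\sqrt{MPT}\log_2T+13MS^{1/6}T^{5/6}\right).$$

For bounded comparators, the bound is sublinear whenever $S+P\le T^{1-c}$ for some $c>0$. If $P/M\ge S^{1/3}T^{2/3}$, it is $\tilde O(G\sqrt{MPT})$, so the unknown lags cost only logarithmic factors. Adding the predictions of [JC22] or [ZCP23] also retains their guarantees, up to an additive $\varepsilon G$.

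**Sketch of the analysis.** Connect each $t$ to $t-h_t$. This defines a tree on $[0:T]$, and the comparator has path length $2P$ along its Euler tour. The key observation is that one step of the tour is a translation on each of $O(S)$ intervals. Therefore $j$ steps are a translation on each of $O(jS)$ intervals.

Eq.(2) now bounds the autocorrelations along this unknown tour. It shows that moving averages of $k$ gradients have energy $\tilde O(G^2T/k)$, as independent noise would, for all $k\le(T/S)^{1/3}$. A multiscale decomposition finishes the proof.

**Unknown dictionary.** An *atom* is any sequence $a\in\mathbb R^{d\ell}$ of length $\ell$. For $c\in\mathbb R^{[0:T-\ell]}$, let $a*c$ be the sum over $p$ of $c_pa$, placed on $[p+1:p+\ell]$. Placements may overlap.

**Theorem 2.** *For every decomposition $u_{1:T}=\sum_j a_j*c_j+v_{1:T}$, where $a_j$ has length $\ell_j$, Algorithm 1 guarantees*

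$$\mathrm{Regret}_T(u_{1:T})\le\varepsilon G+G\sum_j\|a_j\|\left(\sqrt{\ell_j}\,\|c_j\|+4\sqrt\Lambda\,\ell_j^{1/4}\|c_j\|_1\right)+G\sum_t\|v_t\|.$$

Given all placements of the atoms, [ZCP23] has leading term $\tilde O(G\sum_j\|a_j\|\|c_j\|_1)$. Theorem 2 needs no knowledge of the atoms and no incoherence assumption. If a bounded comparator is tiled by $m$ atoms of length $\ell$, it gives

$$\tilde O\big(\sqrt{m\ell T}+T\ell^{-1/4}\big).\tag{3}$$

## 3 The computational threshold

### 3.1 Setting

Let $d=G=1$, and define

$$\mathcal U(S,P)=\{u\in[-1,1]^T:\ S(h)\le S\text{ and }P(u,h)\le P\text{ for some }h\}.$$

Learners in this section predict in $[-1,1]$. They may randomize, and they know $T,S,P$. Any deterministic unconstrained learner can be converted to this form without increasing its regret (Appendix B.1).

Fix rational $\zeta\in(0,1)$ and $\eta\in[0,1]$. Let $\rho_{\rm stat}(\zeta,\eta)$ be the infimum of all $\rho$ for which some learner has expected regret $O(T^\rho)$ against $\mathcal U(T^\zeta,2T^\eta)$ on every gradient sequence. Define $\rho_{\rm poly}$ in the same way for learners that run in time polynomial in $T$.

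**Lemma 3.1.** $\rho_{\rm stat}(\zeta,\eta)=(1+\max\{\zeta,\eta\})/2$.

We use two testing problems. In both, the null distribution $\mathbb Q$ is an array of independent standard Gaussians. We describe the planted distribution $\mathbb P$. Random choices are independent unless specified otherwise.

**Problem A (hidden rows).** Fix rational $\delta\in(0,1)$. Let $q\to\infty$ be a power of two, $\mathbb F$ the field of size $q^2$, and $\mathcal C\subset\mathbb F$ a set of size $q$. Put $\theta=q^{-1-\delta}$ and $R=q^5$.

There are $q^3$ columns, indexed by $(c,p)\in\mathcal C\times[1:q^2]$. There are $R$ planted rows, forming one *cluster* of $q$ rows for each $(y,y')\in\mathbb F^2$. Draw standard Gaussian words $a_{c,z}\in\mathbb R^{q^2}$ for $c\in\mathcal C$ and $z\in\mathbb F$. The entries of cluster $(y,y')$ in column $(c,p)$ are

$$\sqrt\theta\,a_{c,\,y+cy'}(p)\,\mathbf 1+\mathcal N(0,I_q-\theta\mathbf 1\mathbf 1^\top).\tag{4}$$

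Each planted row is put at a uniform position in its own group of $R$ rows. All other rows are standard Gaussian.

**Problem B (hidden shifts).** Fix $L\ge5$. Let $n\to\infty$ and $K=n^L$, and let $m=m(n)$ be even with $n\le m\le K^2/n^8$. Put

$$A=(\mathbf 1\mathbf 1^\top-I_n)^{\otimes L},\qquad\theta=\tfrac12(n-1)^{1-L}.$$

Then $I+\theta A\succeq I/2$. Draw $Z(p)\sim\mathcal N(0,I+\theta A)$ for each $p\in\mathbb Z_m$. For each label $(l,b)\in[1:L]\times[1:n]$, draw a uniform shift $s_{l,b}\in\mathbb Z_m$ and a uniform sign $\sigma_{l,b}$. For $i\in[1:n]^L$, we observe

$$Y_i(p)=\sigma_iZ_i(p-s_i),\qquad s_i=\sum_l s_{l,i_l},\qquad\sigma_i=\prod_l\sigma_{l,i_l}.$$

### 3.2 Main result

The degree-$D$ advantage is

$$\mathrm{Adv}_D=\sup_{1\le\deg f\le D}\frac{\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f}{\sqrt{\mathrm{Var}_{\mathbb Q}f}}.$$

Bounded advantage at superlogarithmic degree is the usual low-degree evidence of hardness. For our problems, the advantage vanishes even at polynomial degree.

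**Theorem 3.** *In Problem A, $\mathrm{Adv}_D=O(q^{-\delta/2})$ for $D\le q^{\delta/2}$. In Problem B, $\mathrm{Adv}_D=O(n^{-1/2})$ for $D\le n^{1/L}/3$.*

**Hypothesis 1.** *For every choice of the parameters above, no randomized polynomial-time test solves Problem A or Problem B with both error probabilities tending to zero.*

Theorem 3 does not prove this hypothesis, and some general forms of the low-degree conjecture are false [BHJK25]. We assume hardness only for these two problems.

**Theorem 4.** *Under Hypothesis 1, the following hold.*

1. *For all $\zeta\in(10/13,1)$ and $\eta\in[0,1]$,*
$$\rho_{\rm poly}(\zeta,\eta)=\max\left\{\frac{1+\eta}2,\frac{5+\zeta}6\right\}.$$
2. *For all $\zeta\in(0,1)$ and $\eta\in[0,1]$,*
$$\rho_{\rm poly}(\zeta,\eta)=\rho_{\rm stat}(\zeta,\eta)\quad\Longleftrightarrow\quad\eta\ge\frac{2+\zeta}3.$$

In particular, the term $T(S/T)^{1/6}$ in Eq.(1) cannot be replaced by $T(S/T)^\alpha$ for any $\alpha>1/6$. The proof shows this already for ternary comparators with $S$ Lempel–Ziv phrases.

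We can also establish a gap from an existing assumption. The *hypergraphic planted clique* (HPC) conjecture [LZ20, ABH26] concerns any fixed $k\ge3$ and $\delta\in(0,1/2)$. Consider a random $k$-uniform hypergraph on $n$ vertices with edge probability $1/2$. The conjecture says that no randomized polynomial-time test distinguishes it, with vanishing error, from one with a clique planted on $\lfloor n^{1/2-\delta}\rfloor$ random vertices.

**Theorem 5.** *Under HPC, $\rho_{\rm poly}(\zeta,\eta)\ge(3+\zeta)/4$ for all $\zeta$ and $\eta$. Also, no polynomial-time learner guarantees Eq.(3) with $\ell^{-1/4}$ replaced by $\ell^{-1/4-\gamma}$, for any $\gamma>0$.*

**Sketch of the analysis.** In Problem A, the words have correlation about $q^{-1/2}$ with the data. They form a comparator with $O(1)$ lag changes per $q^3$ rounds. These two scales give the exponent $1/6$.

With independent noise, two rows in a cluster would have a conspicuous inner product. The negative covariance in Eq.(4) removes it, making each cluster exactly standard Gaussian. Two different clusters share at most one word, which is slightly too short to detect from a pair of rows.

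The planted rows are too rare to affect the regret directly. The reduction therefore adds many planted samples of its own and shuffles all rows. A good learner must profit on most samples, and it cannot tell which one came from the test instance. Problem B hides the signal by shifts instead of extra rows, which permits an arbitrarily small $\zeta$.

## 4 Conclusion

Repetition can be exploited efficiently without a given dictionary, and the lagged path length can be paid for at its optimal rate. Under Hypothesis 1, lag changes have computational exponent $1/6$, and a gap appears exactly below $P\approx S^{1/3}T^{2/3}$.

Two questions remain open. Below this threshold, we have not determined the exact exponent when $\zeta\le10/13$. We also have not derived Hypothesis 1 from an established conjecture.

## References

[ABH26] A. Assos, A. Brahmbhatt, E. Hazan. Tracking a small set of experts in online convex optimization. arXiv:2610.20416, 2026.

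[BB20] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT, 2020.

[BBH18] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT, 2018.

[BBK+21] A. Bandeira, J. Banks, D. Kunisky, C. Moore, A. Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. COLT, 2021.

[BHJK25] R.-D. Buhai, J.-T. Hsieh, A. Jain, P. Kothari. The quasi-polynomial low-degree conjecture is false. FOCS, 2025.

[BKW20] A. Bandeira, D. Kunisky, A. Wein. Computational hardness of certifying bounds on constrained PCA problems. ITCS, 2020.

[BW02] O. Bousquet, M. Warmuth. Tracking a small set of experts by mixing past posteriors. JMLR, 2002.

[Cut19] A. Cutkosky. Combining online learning guarantees. COLT, 2019.

[Cut20] A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. ICML, 2020.

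[DGS15] A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online learning. ICML, 2015.

[FMG92] M. Feder, N. Merhav, M. Gutman. Universal prediction of individual sequences. IEEE Trans. Inf. Theory, 1992.

[HLP08] M. Herbster, G. Lever, M. Pontil. Online prediction on large diameter graphs. NeurIPS, 2008.

[Hop18] S. Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University, 2018.

[HW15] E. Hall, R. Willett. Online convex optimization in dynamic environments. IEEE J. Sel. Top. Signal Process., 2015.

[JC22] A. Jacobsen, A. Cutkosky. Parameter-free mirror descent. COLT, 2022.

[JO24] A. Jacobsen, F. Orabona. An equivalence between static and dynamic regret minimization. arXiv:2406.01577, 2024.

[JROC25] A. Jacobsen, A. Rudi, F. Orabona, N. Cesa-Bianchi. Dynamic regret reduces to kernelized static regret. arXiv:2507.05478, 2025.

[Kos26] V. Kosoy. Stringological sequence prediction I: efficient algorithms for predicting highly repetitive sequences. arXiv:2603.26852, 2026.

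[KWB22] D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. In *Mathematical Analysis, its Applications and Computation*, 2022.

[LZ20] Y. Luo, A. Zhang. Open problem: average-case hardness of hypergraphic planted clique detection. COLT, 2020.

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[OP16] F. Orabona, D. Pál. Coin betting and parameter-free online learning. NeurIPS, 2016.

[ZCP23] Z. Zhang, A. Cutkosky, I. Paschalidis. Unconstrained dynamic regret via sparse coding. arXiv:2301.13349, 2023.

[Zin03] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

[ZL77] J. Ziv, A. Lempel. A universal algorithm for sequential data compression. IEEE Trans. Inf. Theory, 1977.

[ZLZ18] L. Zhang, S. Lu, Z.-H. Zhou. Adaptive online learning in dynamic environments. NeurIPS, 2018.

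# Appendix

**Organization.** Appendix A proves the results of Section 2. Appendices B.1–B.3 develop the tools for Section 3. Appendices B.4 and B.5 prove Theorems 3 and 4, and Appendix B.6 proves Theorem 5.

## A Detail on the upper bounds

### A.1 The betting guarantee

*Proof of Lemma 2.1.* At most $s$ dyadic intervals start at $s$, and each has fewer than $2s$ features. The initial weights thus sum to at most $\sum_s\varepsilon/(2s^2)\le\varepsilon$. Each update multiplies a weight by $1+y$ with $|y|\le1/(2\sqrt{|I|})$, so the weights stay positive.

Let $W$ be their sum after round $T$. Telescoping gives

$$\sum_t\langle g_t,x_t\rangle\le G(\varepsilon-W).$$

This proves the first claim. If $W\ge MT$, it also shows that the regret is at most $\varepsilon G$.

Suppose $W<MT$. Take a dyadic interval $I\subseteq[h+1:T]$. Using $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, the better of its two signs gives

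$$MT>W\ge\frac{\varepsilon}{4T^4}\exp\left(\frac{|C(I,h)|}{2G^2\sqrt{|I|}}-\frac14\right).$$

Hence $|C(I,h)|\le2\Lambda G^2\sqrt{|I|}$. Every interval $J$ is a disjoint union of dyadic intervals, with at most two of each length. The square roots of their lengths sum to at most $2\sqrt{|J|}/(1-2^{-1/2})\le7\sqrt{|J|}$. This proves Eq.(2). □

### A.2 The Euler tour

Give each $t\ge1$ the parent $p(t)=t-h_t$, and order the children of each vertex by time. Label the directed edge $p(t)\to t$ by $t$, and its reverse by $T+t$. The depth-first tour from $0$ uses each directed edge once. Its successor map $\tau$, with wraparound, is a single cycle on $[1:2T]$.

**Lemma A.1.** *For each $j\ge1$, the set $[1:2T]$ splits into at most $7jS$ intervals on which $\tau^j$ is a translation.*

*Proof.* Call $e\in[1:2T-1]$ a *cut* of a permutation $f$ if $f(e+1)\ne f(e)+1$. If $e$ is a cut of $f'\circ f$ but not of $f$, then $f(e)$ is a cut of $f'$. The number of cuts is therefore subadditive under composition. It suffices to show that $\tau$ has at most $6S$ cuts.

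Let $I_1,\ldots,I_S$ be the intervals of constant lag, in time order, with lags $h^{(1)},\ldots,h^{(S)}$. For $y\in[0:T]$, put

$$\mathcal L(y)=\{s:y+h^{(s)}\in I_s\}.$$

The children of $y$, in order, are $y+h^{(s)}$ for $s\in\mathcal L(y)$. Each $s$ belongs to $\mathcal L(y)$ for an interval of values $y$. Thus

$$\sum_y|\mathcal L(y)\,\triangle\,\mathcal L(y+1)|\le2S.\tag{5}$$

*Downward edges.* If $\mathcal L(t)$ is empty, then $\tau(t)=T+t$. Otherwise $\tau(t)=t+h^{(\min\mathcal L(t))}$. By Eq.(5), there are at most $2S$ cuts in $[1:T-1]$. We allow one more at $T$.

*Upward edges.* Let $t\in I_s$ and $y=p(t)$. If $s$ has a successor $s'$ in the ordered set $\mathcal L(y)$, then $\tau(T+t)=y+h^{(s')}$. Otherwise $\tau(T+t)=T+y$, except on the last edge of the tour.

We allow $S-1$ cuts between consecutive intervals $I_s$. The exceptional edge has $y=0$, so it begins its interval and adds at most one further cut. Any remaining cut requires an element of $\mathcal L(y)\cap\mathcal L(y+1)$ whose successor differs in the two sets. One insertion or deletion changes the successor of at most one other element. By Eq.(5), there are at most $2S$ such cuts.

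The total is at most $5S+1\le6S$. □

### A.3 Proof of main results

By Lemma 2.1, in both proofs we may assume Eq.(2), and it suffices to bound $|\sum_t\langle g_t,u_t\rangle|$.

*Proof of Theorem 1.* Define $\gamma(e)=g_e$ for $e\le T$ and $\gamma(e)=0$ for $e>T$. Let $v(e)$ be the comparator value at the head of edge $e$. Then

$$\langle\gamma,v\rangle=\sum_t\langle g_t,u_t\rangle,\qquad\|v\|\le M\sqrt{2T},\qquad\sum_e\|v(\tau e)-v(e)\|=2P.$$

Let $U$ be the orthogonal operator $(U\gamma)(e)=\gamma(\tau e)$.

For $1\le j<2T$, the map $\tau^j$ has no fixed point. In each interval from Lemma A.1, the indices with $e\le T$ and $\tau^je\le T$ form a subinterval. Its contribution to $\langle\gamma,U^j\gamma\rangle$ is a local autocorrelation at a nonzero lag. These subintervals have total length at most $T$. Eq.(2) and Cauchy–Schwarz give

$$|\langle\gamma,U^j\gamma\rangle|\le14\Lambda G^2\sqrt{7jST}\le38\Lambda G^2\sqrt{jST}.$$

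Let $A_k=k^{-1}\sum_{i=0}^{k-1}U^i$, and let $k_*$ be the largest power of two not exceeding $(T/S)^{1/3}$. For $k\le k_*$ we have $\sqrt{kST}\le T/k$. Expanding the square,

$$\|A_k\gamma\|^2\le\frac{G^2T}k+38\Lambda G^2\sqrt{kST}\le\frac{39\Lambda G^2T}k.\tag{6}$$

For the comparator, the triangle inequality gives

$$\|(I-U^{-k})v\|^2\le2M\sum_e\|v(\tau^ke)-v(e)\|\le4MkP.\tag{7}$$

Since $A_1=I$ and $A_k-A_{2k}=\frac12(I-U^k)A_k$,

$$\langle\gamma,v\rangle=\langle A_{k_*}\gamma,v\rangle+\frac12\sum_{k=1,2,4,\ldots,k_*/2}\langle A_k\gamma,(I-U^{-k})v\rangle.$$

By Eq.(6) and $k_*\ge\frac12(T/S)^{1/3}$, the first term has absolute value at most $2G\sqrt{39\Lambda}\,MS^{1/6}T^{5/6}$. By Eqs.(6) and (7), each remaining term contributes at most $G\sqrt{39\Lambda MPT}$. There are at most $\frac13\log_2T$ of them. Rounding up the constants completes the proof. □

*Proof of Theorem 2.* Consider one atom $a$ of length $\ell$, and let $\gamma_p=g_{p+1:p+\ell}$. We have $\|\gamma_p\|^2\le G^2\ell$. For $p\ne p'$, Eq.(2) gives $|\langle\gamma_p,\gamma_{p'}\rangle|\le14\Lambda G^2\sqrt\ell$. Therefore

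$$|\langle g_{1:T},a*c\rangle|\le\|a\|\Big\|\sum_pc_p\gamma_p\Big\|\le G\|a\|\sqrt{\ell\|c\|^2+14\Lambda\sqrt\ell\,\|c\|_1^2}.$$

Sum over the atoms, and bound the residual by $G\sum_t\|v_t\|$. □

## B Detail on the lower bounds

### B.1 Basic facts

**Clipping.** We recall the reduction of [Cut20]. Given an unconstrained prediction $x$, play its projection $\bar x$ onto $[-1,1]$. Return the surrogate gradient $\tilde g=g$ if $gx\ge g\bar x$, and $\tilde g=0$ otherwise. In both cases, $g(\bar x-u)\le\tilde g(x-u)$ for all $u\in[-1,1]$. Theorem 1 thus gives

$$\rho_{\rm poly}(\zeta,\eta)\le\max\{(1+\eta)/2,\ (5+\zeta)/6\}.\tag{8}$$

**Parsing.** A *phrase* is a single symbol, or an interval on which $u_t=u_{t-h}$ for one fixed $h\ge1$. A constant run needs at most two phrases.

**Lemma B.1.** *Suppose a ternary sequence splits into $z$ intervals. Suppose each is a phrase, except for some intervals of total length $b$. Then the sequence belongs to $\mathcal U(z,2b+2)$.*

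*Proof.* On a copied interval, use its lag. For a single symbol, point to an earlier occurrence, counting $u_0=0$. If none exists, point to $u_0$; this costs $1$ and happens at most twice. On the exceptional intervals use lag $1$, at cost at most $2$ per round. □

*Proof of Lemma 3.1.* Let $S=T^\zeta$ and $P=2T^\eta$. Split time into $B=\lfloor\max\{S,P\}/2\rfloor$ nearly equal blocks. Every sign sequence that is constant on the blocks lies in $\mathcal U(S,P)$, either by using lag $1$ or by Lemma B.1. Uniform sign gradients then force regret $\Omega(\sqrt{BT})$.

For the upper bound, a ternary member of $\mathcal U(S,P')$ is determined by its lags and at most $P'$ exceptional entries. There are $\exp(O((S+P')\log T))$ such sequences. Treat them as experts, spreading prior mass $1/(2T+1)$ uniformly over this class for each $P'\in[0:2T]$. For bounded losses, the algorithm of [OP16] has regret $O(\sqrt{T(1+\log(1/p))})$ against every expert of prior mass $p$. Here this is $O(\sqrt{T(S+P')\log T})$.

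For general $u\in\mathcal U(S,P)$, set $u_t^y=\operatorname{sign}(u_t)\mathbb 1\{|u_t|>y\}$, with $y$ uniform on $[0,1]$. Then $\mathbb Eu^y=u$. Since the rounding is monotone, $\mathbb EP(u^y,h)=P(u,h)$. Linearity of regret and Jensen's inequality finish the proof. □

### B.2 From regret to testing

A *planted row problem* has an $N\times r$ sign matrix as input. Under the null, it is uniform. Under the alternative, $R$ rows at independently chosen positions form a sample $V$ from an efficiently samplable law $\nu$. The other rows are independent and uniform.

Let $\mathcal W$ be a set of ternary $R\times r$ matrices. A *witness* for $V$ is a member $u\in\mathcal W$ with $\langle V,u\rangle\ge\lambda Rr$.

**Lemma B.2.** *Suppose $V\sim\nu$ has a witness with probability $1-o(1)$. Let $F\ge N/R$ be an integer, let $T=(N+FR)r\to\infty$, and assume $\lambda^2r\ge\log^4T$.*

*Call a length-$T$ sequence an arrangement if it concatenates, in any order, zero rows and the rows of at most $F+1$ members of $\mathcal W$. If a polynomial-time learner has expected regret at most $\lambda T/\log T$ against every arrangement, then the planted row problem has a test with vanishing error and running time polynomial in $T$. Its null error is at most $T\exp(-\frac12\log^2T)$.*

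*Proof.* First average $T^4$ independent copies of the learner. By Hoeffding's inequality, with probability $1-o(1)$ this average is within $1/T$ of its mean on all of the at most $3^T$ ternary gradient histories. On this event its regret is at most $\lambda T/\log T+1$ on every ternary gradient sequence, including adaptively chosen ones.

Append $F$ fresh samples from $\nu$ to the input, and shuffle all rows uniformly. Read the entries $\xi_t$ row by row, feeding $g_t=-\xi_t$ to the averaged learner. Once its gain $\sum x_t\xi_t$ within a row exceeds $\lambda r/\log T$, *flag* that row and feed zero gradients for the rest of it. The test outputs "planted" if an original input row is flagged.

Under the null, the gain within an original row is a martingale with increments bounded by $1$. The maximal Azuma inequality bounds its flagging probability by $\exp(-\lambda^2r/(2\log^2T))$. A union bound gives the stated null error.

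Under the alternative, there are $F+1$ independent samples from $\nu$. Let $X$ count those that have a witness and no flagged row. Put the witnesses on their rows and zero elsewhere. This arrangement gains at least $X\lambda Rr$.

The learner gains at most $1+\lambda r/\log T$ per row, hence at most $2\lambda T/\log T$ in total. On the event from the first paragraph,

$$X\lambda Rr\le3\lambda T/\log T+1.$$

Since $T\le2FRr$, we get $\mathbb EX/(F+1)=o(1)$. The shuffle makes the $F+1$ samples exchangeable. Thus the original sample has a witness and no flagged row with probability $o(1)$. It lacks a witness with probability $o(1)$ as well. □

We apply this lemma to Gaussian arrays by taking signs. We will use the identity

$$\mathbb E[\operatorname{sign}X\operatorname{sign}Y]=\tfrac2\pi\arcsin\mathrm{Corr}(X,Y)\tag{9}$$

for centered jointly Gaussian $X$ and $Y$.

### B.3 A low-degree criterion

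**Lemma B.3.** *Let $\mathbb P$ be a mixture of the laws $\mathcal N(0,I+B)$ over a bounded random matrix $B$, and let $B'$ be an independent copy of $B$. Suppose $\beta<1$ and*

$$\|\operatorname{tr}((BB')^j)\|_{L^{k/j}}\le\beta^j\qquad\text{for all integers }1\le j\le k\le D/2.$$

*Then $\mathrm{Adv}_D^2\le\beta/(1-\beta)$.*

*Proof.* Let $H_\alpha$ be the orthonormal Hermite polynomials, and write $\mathbb E_B$ for expectation under $\mathcal N(0,I+B)$. Then

$$\mathrm{Adv}_D^2=\sum_{1\le|\alpha|\le D}(\mathbb E_{\mathbb P}H_\alpha)^2=\mathbb E\sum_{1\le|\alpha|\le D}\mathbb E_BH_\alpha\,\mathbb E_{B'}H_\alpha.$$

The Hermite generating function has expectation $\exp(y^\top By/2)$. Hence $\mathbb E_BH_\alpha$ vanishes for odd $|\alpha|$, and is otherwise a homogeneous polynomial in $B$ of degree $|\alpha|/2$.

For small $B$ and $B'$, Parseval's identity and Gaussian integration give

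$$\sum_\alpha\mathbb E_BH_\alpha\,\mathbb E_{B'}H_\alpha=\det(I-BB')^{-1/2}=\exp\sum_{j\ge1}\frac{\operatorname{tr}((BB')^j)}{2j}.$$

Comparing homogeneous parts yields a polynomial identity, valid for all $B$ and $B'$:

$$\sum_{|\alpha|=2k}\mathbb E_BH_\alpha\,\mathbb E_{B'}H_\alpha=\sum_{c_1+2c_2+\cdots=k}\ \prod_j\frac1{c_j!}\left(\frac{\operatorname{tr}((BB')^j)}{2j}\right)^{c_j}.$$

Apply Hölder's inequality, with exponent $k/j$ for each factor of index $j$. The expectation is at most $\beta^k$ times the coefficient of $w^k$ in $(1-w)^{-1/2}$. That coefficient is at most $1$. Summing over $k$ proves the claim. □

### B.4 Analysis of Problem A

*Proof of Theorem 3 for Problem A.* Given the planted positions, the array has law $\mathcal N(0,I+B)$. Different columns are independent. Within a cluster, the two covariances in Eq.(4) sum to $I_q$. Between different clusters, an entry of $B$ is $\theta$ if they use the same word in that column, and zero otherwise.

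For distinct clusters, the equation $y+cy'=\tilde y+c\tilde y'$ has at most one solution $c$. Each pair of rows is therefore correlated in at most $q^2$ columns.

Let $s\sim\mathrm{Bin}(R,1/R)$ count the groups in which two independent plantings choose the same position. Only these $s$ rows contribute to $\operatorname{tr}((BB')^j)$. On them, $B$ and $B'$ have the same restriction $B_0$. Thus

$$0\le\operatorname{tr}((BB')^j)=\operatorname{tr}(B_0^{2j})\le(\operatorname{tr}B_0^2)^j\le(\theta^2q^2s^2)^j=(q^{-\delta}s)^{2j}.$$

Expanding $s$ into indicators bounds $\mathbb Es^{2k}$ by the number of partitions of a $2k$-element set, which is at most $(2k)^{2k}$. For $2k\le q^{\delta/2}$, Lemma B.3 therefore applies with $\beta=q^{-\delta}$. □

*Proof of Theorem 4, part 1.* Use Lemma B.2 with $N=R^2$ and $r=q^3$. For a row in cluster $(y,y')$, the witness has entry $\operatorname{sign}a_{c,y+cy'}(p)$ in column $(c,p)$. Let $\mathcal W$ contain all matrices of this form.

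Within a row, the products of data signs and witness entries are independent. By Eq.(9), their mean is at least $(2/\pi)\sqrt\theta$. Since $\theta r=q^{2-\delta}$, Hoeffding's inequality and a union bound give $\lambda=\sqrt\theta/2$ with probability $1-o(1)$.

Now parse an arrangement. Each witness contributes at most:

- $q^3\cdot q^2=R$ single symbols, for the first occurrences of its words;
- $q^4\cdot q=R$ copied words, for the first row of each cluster;
- $R$ copied rows.

Each zero row needs two phrases. By Lemma B.1, every arrangement lies in $\mathcal U(3T/q^3,2)$.

Take the largest $F$ for which $T=(R^2+FR)q^3\le(q^3/3)^{1/(1-\zeta)}$. The requirement $F\ge N/R$ means $T\ge2q^{13}$. It holds for large $q$, because $\zeta>10/13$. We then have $3T/q^3\le T^\zeta$, $\lambda^2r=q^{2-\delta}/4\ge\log^4T$, and

$$\lambda T=\Theta\big(T^{1-(1+\delta)(1-\zeta)/6}\big).$$

A smaller regret exponent would solve Problem A by Lemma B.2. Letting $\delta\to0$ gives $\rho_{\rm poly}\ge(5+\zeta)/6$. Lemma 3.1 and Eq.(8) complete the proof. □

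### B.5 Analysis of Problem B

Constants here may depend on $L$. We take $n$ large enough that $\theta\le n/K$. We use hypercontractivity [OD14, Chapter 9]: a real polynomial $f$ of degree $b$ in independent uniform signs satisfies $\|f\|_{L^p}\le(p-1)^{b/2}\|f\|_{L^2}$ for $p\ge2$.

*Proof of Theorem 3 for Problem B.* Given the shifts and signs, the covariance is $I+B$, where

$$B_{(i,p),(i',p')}=\theta A_{ii'}\sigma_i\sigma_{i'}\mathbb 1\{p-s_i=p'-s_{i'}\}.$$

For two independent copies, put $\Delta_{l,b}=s_{l,b}-s'_{l,b}$ and $\epsilon_{l,b}=\sigma_{l,b}\sigma'_{l,b}$. These variables are independent and uniform. Write $\Delta_i=\sum_l\Delta_{l,i_l}$ and $\epsilon_i=\prod_l\epsilon_{l,i_l}$. Fix $k\le D/2$, so that $(6k)^L\le n$. We verify Lemma B.3 with $\beta=2/n$.

**Case 1: $j=1$.** We have

$$\operatorname{tr}(BB')=\theta^2m\sum_{i,i'}A_{ii'}\epsilon_i\epsilon_{i'}\mathbb 1\{\Delta_i=\Delta_{i'}\}.\tag{10}$$

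Here $A_{ii'}=1$ exactly when $i$ and $i'$ differ in every coordinate. Let $X$ count the ordered pairs with $A_{ii'}=1$ and $\Delta_i=\Delta_{i'}$.

Expand $X^k$ and examine its pairs in order. If a pair involves a variable $\Delta_{l,b}$ absent from the earlier pairs, its equation has conditional probability $1/m$. There are at most $K^2$ such pairs, and at most $(2k)^{2L}\le n^2$ other pairs. Hence

$$\|X\|_{L^k}\le K^2/m+n^2.$$

Given $\Delta$, the sum in Eq.(10) has degree $2L$ in the signs. Each monomial comes from at most $2^L$ ordered pairs, so its squared $L^2$ norm is at most $2^LX$. Apply hypercontractivity with $p=2k$, and then average over $\Delta$:

$$\|\operatorname{tr}(BB')\|_{L^{2k}}\le\theta^2m(2k)^L2^{L/2}\left(\frac K{\sqrt m}+n\right)\le\frac{n^3\sqrt m}K+\frac{n^4m}{K^2}\le\frac2n.$$

**Case 2: $j\ge2$.** The Fourier transform on $\mathbb Z_m$ and the tensor structure of $A$ give

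$$\operatorname{tr}((BB')^j)=\theta^{2j}\sum_{\omega\in\mathbb Z_m}\prod_{l=1}^L\operatorname{tr}(Q_{l,\omega}^j),\qquad Q_{l,\omega}=(\mathbf 1\mathbf 1^\top-I)(vv^*-I),$$

where $v_b=\epsilon_{l,b}\exp(2\pi\mathrm i\,\omega\Delta_{l,b}/m)$.

Fix $l$ and $\omega$, and put $z=\sum_bv_b$. Take a two-dimensional subspace containing $\mathbf 1$ and $v$. The matrix $Q_{l,\omega}$ is the identity on its orthogonal complement. On the subspace, it has determinant $(n-1)^2$ and trace $|z|^2-2(n-1)$. These two eigenvalues either both have modulus $n-1$, or are positive and at most $|z|^2$. Consequently,

$$|\operatorname{tr}(Q_{l,\omega}^j)|\le3(n+|z|^2)^j.$$

Hypercontractivity for the real and imaginary parts of $z$ gives $\|n+|z|^2\|_{L^k}\le2kn$. Use independence across $l$ and the triangle inequality across $\omega$:

$$\|\operatorname{tr}((BB')^j)\|_{L^{k/j}}\le m\theta^{2j}3^L(2kn)^{jL}\le m\left(\frac{n^3}K\right)^j\le n^{-2}\left(\frac{n^3}K\right)^{j-2}\le n^{-j}.$$

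Lemma B.3 now applies. □

*Proof of Theorem 4, part 2.* If $\eta\ge(2+\zeta)/3$, equality follows from Lemma 3.1 and Eq.(8). Otherwise, put $\chi=\max\{\zeta,\eta\}$, so that $\chi<(2+\zeta)/3$.

**The witness.** Concatenate the $Y_i$ into a single row, with $i_1$ varying fastest. We use Lemma B.2 with $N=R=1$ and $r=Km$.

Represent shifts by integers in $[0:m-1]$. Call a label good if $\sigma_{l,b}=1$ and $s_{l,b}<m/(2L)$. Each label is good with probability at least $1/(4L)$. With probability $1-o(1)$, the set $\mathcal G$ of indices whose labels are all good has size at least $K/(8L)^L$. Condition on such shifts and signs.

For $0\le p<m/2$, let $w(p)=\operatorname{sign}\sum_iZ_i(p)$. Set $u_i(s_i+p)=w(p)$ for $i\in\mathcal G$, and put zero elsewhere. These placements do not wrap around, and

$$\langle\operatorname{sign}Y,u\rangle=\sum_{p<m/2}w(p)\sum_{i\in\mathcal G}\operatorname{sign}Z_i(p).$$

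The outer summands are independent and identically distributed. Every row of $I+\theta A$ sums to $(n+1)/2$, so $Z_i(p)$ has correlation $\sqrt{(n+1)/(2K)}$ with $\sum_{i'}Z_{i'}(p)$. By Eq.(9), each summand has mean $\Omega(\sqrt{nK})$ and second moment at most $K+\theta K^2\le2nK$. Since $m\to\infty$, Chebyshev's inequality gives a witness with

$$\lambda=c_L\sqrt{n/K},\qquad c_L>0,$$

with probability $1-o(1)$. Let $\mathcal W$ contain all sequences of this form.

**The parse.** The copy of $w$ for index $i$ begins at offset

$$\sum_l\big(mn^{l-1}(i_l-1)+s_{l,i_l}\big).$$

Fix good labels above level $l$, and let $W_l$ be the string from the first to the last nonzero entry of the corresponding copies. By the displayed formula, $W_l$ does not depend on the fixed labels. We have $W_0=w$, and $W_l$ consists of at most $n$ disjoint copies of $W_{l-1}$, separated by zeros.

Each witness therefore consists of one exceptional interval of length $m/2$ and $O(n)$ phrases. The exceptional interval can also be split into single symbols. By Lemma B.1, every arrangement belongs to both

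$$\mathcal U\big(O(Fn),\ (F+1)m+2\big)\quad\text{and}\quad\mathcal U\big(O(Fn)+(F+1)m/2,\ 2\big).\tag{11}$$

**The parameters.** Choose $L\ge5$ with $2/L<\zeta$ and $10/L<2+\zeta-3\chi$. Put

$$T_*=(K/2)^{1/(1-\chi)},\qquad F+1=\lfloor T_*^\zeta/n^2\rfloor.$$

Let $m$ be the largest even integer with $T=(F+1)Km\le T_*$. Then $m=\Theta(n^2T_*^{\chi-\zeta})$ and $T=(1-o(1))T_*$. Since $n=O(T_*^{1/L})$, our choice of $L$ ensures $F\ge1$ and $n\le m\le K^2/n^8$. Also $\lambda^2r=c_L^2nm\ge\log^4T$.

We have $Fn=o(T^\zeta)$ and $(F+1)m\le T_*^\chi/2$. Use the first class in Eq.(11) if $\eta\ge\zeta$, and the second otherwise. In either case, all arrangements lie in $\mathcal U(T^\zeta,2T^\eta)$.

Finally, $\lambda T=\Omega(\sqrt n\,T^{(1+\chi)/2})$. Lemma B.2 and Hypothesis 1 give

$$\rho_{\rm poly}(\zeta,\eta)\ge\frac{1+\chi}2+\frac{1-\chi}{2L}>\rho_{\rm stat}(\zeta,\eta).\qquad\square$$

### B.6 Reduction from hypergraphic planted clique

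*Proof of Theorem 5.* Fix $k\ge3$ and $\delta\in(0,1/4)$. Split the vertices into $k$ parts of size $\ell$, discarding fewer than $k$ vertices. Keep the tensor of edges that meet every part. With probability $1-o(1)$, the clique meets part $j$ in $\kappa_j=\Theta(\ell^{1/2-\delta})$ vertices.

We run the test below for every size vector in this range, and output "planted" if any run does. There are polynomially many runs, and Lemma B.2 has superpolynomially small null error. We may therefore treat the sizes as known.

**Gaussian entries.** Put $\mu=1/\log\ell$, and let $\varphi$ be the standard Gaussian density. Let $f_1$ be the density of $\mathcal N(\mu,1)$ conditioned to be at most $1/(2\mu)$. For large $\ell$ we have $f_1\le2\varphi$, so $f_0=2\varphi-f_1$ is also a density. Replace each edge bit $b$ by a sample from $f_b$, using rejection sampling.

A fair bit becomes standard Gaussian. A clique bit becomes $\mathcal N(\mu,1)$, up to total variation $\exp(-\Omega(\log^2\ell))$. The total error is negligible.

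**The witness.** Apply independent Haar rotations to the last $t$ modes, and take signs. Index the rows by the first $k-t$ modes. This gives a planted row problem with

$$N=\ell^{k-t},\qquad r=\ell^t,\qquad R=\prod_{j\le k-t}\kappa_j.$$

Before taking signs, each planted row is $\mu\,a_1\otimes\cdots\otimes a_t$ plus independent standard Gaussian noise. The $a_j$ are independent and uniform on spheres of known squared radius $\Theta(\ell^{1/2-\delta})$.

With probability $1-o(1)$, at least half the coordinates of each $a_j$ have magnitude at least $\|a_j\|/(2\sqrt\ell)$. Use $\bigotimes_j\operatorname{sign}a_j$ in every witness row. Given the $a_j$, every entry has nonnegative expected agreement with the witness, and a constant fraction have expected agreement $\Omega(\mu r^{-1/4-\delta/2})$. Hoeffding's inequality gives

$$\lambda=\Theta(r^{-1/4-\delta/2}/\log\ell)$$

with probability $1-o(1)$. The condition $\lambda^2r\ge\log^4T$ holds for every $T$ polynomial in $\ell$.

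**First claim.** Take $t=k>1/\zeta$. At each level $j$, the aligned blocks of length $\ell^j$ in a witness equal one string or its negative. Expand only the first occurrence of each into its $\ell$ sub-blocks, and copy the others. This uses at most $2k\ell$ phrases. Every arrangement thus lies in $\mathcal U(2kT/\ell^{k-1},2)$.

Choose the largest $T=(F+1)\ell^k\le(\ell^{k-1}/(2k))^{1/(1-\zeta)}$. Then $2kT/\ell^{k-1}\le T^\zeta$. Since $k>1/\zeta$, we also have $F\ge1$ for large $\ell$. Lemma B.2 and HPC imply

$$\rho_{\rm poly}(\zeta,\eta)\ge1-\left(\frac14+\frac\delta2\right)\frac{k(1-\zeta)}{k-1}.$$

Letting $k\to\infty$ and $\delta\to0$ gives $(3+\zeta)/4$.

**Second claim.** Take $k=3$, $t=1$ and $F=\lceil N/R\rceil=O(\ell^{1+2\delta})$. Then $T=\Theta(\ell^3)$, and every arrangement is tiled by at most $F+2$ atoms of length $\ell$. The proposed improvement of Eq.(3) would give regret

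$$\tilde O\big(T\ell^{-1/2+\delta}+T\ell^{-1/4-\gamma}\big).$$

For sufficiently small $\delta$, this is below $\lambda T/\log T$. Lemma B.2 then contradicts HPC. □
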